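# A Noise Floor for the Multipliers of SI-ADMM with a Fixed Dual Step and Arbitrary Prescribed Steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic inexact ADMM (SI-ADMM) of Xie and Shanbhag minimizes $\mathbb E[\tilde f(x,\xi)]+\mathbb E[\tilde g(y,\xi)]$ subject to $Ax+By=b$. It takes sampled gradient steps in both blocks, keeps the dual step fixed, and lets the sample size grow. We ask whether smaller primal steps can replace this growth. We assume smooth strongly convex objectives, nonzero $A$ and $B$ with $[A\ B]$ of full row rank, and additive Gaussian gradient noise of variance $\sigma^2$. For steplengths and batch sizes prescribed in advance, we show the following. (i) With at most $T$ samples per block and iteration, the multipliers converge to the optimal multiplier with probability zero. If the steplengths are non-summable, the limit superior of their squared error is at least a constant times $\sigma^2/T$, almost surely and in expectation. (ii) A primal-dual mean-squared error of $\mathcal O(1/N)$ after $N$ samples, valid at every iteration, requires infinitely many iterations that each draw a fixed fraction of all samples used so far. (iii) With one slowly vanishing step per block and objectives twice differentiable at the solution, the multiplier has an explicit Gaussian limit law that does not depend on the steplengths. On isotropic quadratic consensus problems, this law matches our lower bound for vanishing steps within a factor of two, and the factor tends to one as the penalty grows.

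## I. Introduction

The alternating direction method of multipliers (ADMM) is often applied when two agents hold separate data and are linked by a linear constraint. If both objectives are available only through samples, the problem is
$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b,\tag{SOpt}$$
where $f(x)=\mathbb E[\tilde f(x,\xi)]$, $g(y)=\mathbb E[\tilde g(y,\xi)]$ and $b\in\mathbb R^p$.

Xie and Shanbhag [1] solve both ADMM subproblems by stochastic approximation and retain the classical multiplier update. For smooth strongly convex problems, they prove that the triple $u_k=(x_k;y_k;\lambda_k)$ converges almost surely (a.s.) when the reciprocal sample sizes are summable [1, Thm. 4]. They obtain sample complexity $\mathcal O(1/\epsilon)$ when the sample sizes grow at a suitable geometric rate [1, Thm. 5].

**Motivation.** Growing sample sizes make the agents wait longer and longer between updates of the multiplier, which is the price that coordinates them. For stochastic gradient descent, smaller steps can substitute for larger batches [2]. One might therefore expect that a better choice of inner steplengths would let SI-ADMM keep its guarantees with bounded or slowly growing sample sizes. We show that no prescribed choice does.

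**Earlier stochastic schemes.** The single-sample methods in [3], [4], [5] come with bounds on the suboptimality and infeasibility of averaged primal iterates. Such bounds do not decide whether $\lambda_k$ converges. Recent last-iterate results include mean-square primal convergence with a growing penalty [6], and a.s. primal-dual convergence with fixed sample sizes and vanishing dual steps [7]. A diffusion limit for stochastic ADMM with a large penalty and an exactly solved second block is derived in [8].

The closest precedent for our complexity statement is the work of Pasupathy et al. [9], who identify geometric sampling as the efficient regime for a given linearly convergent recursion. Here the recursion may be retuned at every iteration and need not be a contraction. Our limit law is related to the stationary laws of primal-dual Langevin diffusions [10], where noise is injected deliberately. It is also related to the central limit theorem for bilinear games in [11], where the two players share the asymptotic covariance equally. We know of no earlier lower bound on the ADMM multiplier that covers all steplength schedules.

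**Contributions.** We treat every smooth strongly convex instance with $A,B\ne0$, $[A\ B]$ of full row rank, and additive Gaussian noise in both blocks. The penalty and dual step are fixed. The inner steplengths, batch sizes and block order are arbitrary but deterministic.

**(i) Noise floor.** With at most $T$ samples per block and iteration, $\lambda_k$ a.s. fails to converge to $\lambda^*$. For non-summable steplengths, $\limsup_k\|\lambda_k-\lambda^*\|^2\ge c_0\sigma^2/T$ a.s., where $c_0$ does not depend on the schedule (Theorem 1).

**(ii) Necessary growth.** If a nondecreasing bound $T_k$ on the sample sizes tends to infinity, then $\limsup_kT_k\|u_k-u^*\|^2\ge c_0\sigma^2$ a.s., and the same bound holds in mean square (Theorem 2). Hence polynomial growth cannot give the rate of [1] at every iteration (Corollary 1).

**(iii) Limit law.** For one slowly vanishing step per block, and objectives twice differentiable at the solution, the primal iterates converge while $\lambda_k-\lambda^*$ has a nondegenerate Gaussian limit (Theorem 3). This shows that the order $\sigma^2/T$ is attained in mean square.

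For quadratic objectives, the mean-square lower bounds extend to non-Gaussian, state-dependent noise with covariance bounded below. This covers the distributed regression problem of [1].

| Work | Dual step | Samples per iteration | Quantity | Result |
|---|---|---|---|---|
| [3]–[5] | fixed | one | ergodic primal error | upper bounds |
| [6], strongly convex case | growing | any | last primal iterate | upper bound |
| [7] | vanishing | fixed | last primal-dual iterate | a.s. convergence |
| [1] | fixed | growing | $u_k$ | upper bounds |
| Here | fixed | any prescribed | $\lambda_k$ and $u_k$ | lower bounds, limit law |

*Table I: Statements for stochastic primal-dual schemes. The assumptions differ between rows.*

Section II defines the scheme and states a recursive inequality for the entropy of its iterates. Section III contains the main results, Section IV applies them to two problems, and Section V concludes. The recursive inequality is proved in the Appendix.

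**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. We write $\|v\|_K^2=v^TKv$, $z=(x;y)$, $d=n+m$ and $M=[A\ B]$.

## II. SI-ADMM with Free Steplengths

Section II-A describes the scheme, and Section II-B reduces almost-sure bounds to bounds in expectation. Sections II-C and II-D treat long and short steps, respectively.

### A. The scheme

**Assumption 1.** The functions $f$ and $g$ are $\mu$-strongly convex, and their gradients are Lipschitz with constants $L_f$ and $L_g$. The matrix $M$ has full row rank, $A\neq0$ and $B\ne0$.

**Assumption 2.** Each sampled gradient of $f$ or $g$ equals the true gradient plus an independent $N(0,\sigma^2I)$ vector, where $\sigma>0$.

These instances belong to the class considered in [1]. They have a unique KKT point $u^*=(z^*;\lambda^*)$. Fix $\rho,\gamma>0$ and symmetric matrices $P,Q$. Put $\tau=\gamma\rho$, $R=\operatorname{diag}(P,Q)$, and
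$$\mathcal L_\rho(z,\lambda)=f(x)+g(y)-\lambda^T(Mz-b)+\tfrac\rho2\|Mz-b\|^2 .$$

> **Algorithm 1.** Given a deterministic $u_0$, do the following for $k=1,2,\dots$
>
> 1. Start from $z^0=z_{k-1}$. For $j=1,\dots,j_k$, obtain $z^j$ by a gradient step in one block on $\mathcal L_\rho(z,\lambda_{k-1})+\frac12\|z-z_{k-1}\|_R^2$. Use steplength $\eta_{k,j}>0$ and the average of $\nu_{k,j}\ge1$ fresh sampled gradients.
> 2. Set $z_k=z^{j_k}$ and $\lambda_k=\lambda_{k-1}-\tau(Mz_k-b)$.

The *schedule* consists of $j_k$, $\eta_{k,j}$, $\nu_{k,j}$ and the block order. It is deterministic and updates each block at least once per iteration. A *budget* is any nondecreasing sequence $T_k$ such that each block draws at most $T_k$ samples in iteration $k$. The steplengths are *non-summable* if $\sum_{k,j}\eta_{k,j}=\infty$, and *vanishing* if $\max_j\eta_{k,j}\to0$.

SI-ADMM is the schedule with unit batches that takes steps $\gamma_y/1,\gamma_y/2,\dots$ in $y$ and then steps $\gamma_x/1,\gamma_x/2,\dots$ in $x$.

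In all proofs we translate so that $u^*=0$. Then $\mathcal L_\rho(z,\lambda)=\Phi(z)-\lambda^TMz$ up to a constant, where
$$\Phi(0)=0,\qquad \nabla\Phi(0)=0,\qquad \Phi(z)\ge\tfrac\mu2\|z\|^2+\tfrac\rho2\|Mz\|^2 .$$
Dividing the iterates by $\sigma$ replaces $\Phi$ by $\sigma^{-2}\Phi(\sigma\,\cdot)$, which has the same constants. We therefore take $\sigma=1$ in the lemmas and in the proofs of Theorems 1–3. The *data* are $A,B,P,Q,\mu,L_f,L_g,\rho,\gamma$. Let $L=\max\{L_f,L_g\}+\rho\|M\|^2+\|R\|$.

Drop the index $k$, let $E_j$ embed the block of step $j$ into $\mathbb R^d$, and put $s_j=\eta_j/\sqrt{\nu_j}$. The inner steps read
$$z^j=z^{j-1}-\eta_jE_jE_j^T\big[\nabla\Phi(z^{j-1})-M^T\lambda_{k-1}+R(z^{j-1}-z^0)\big]-s_jE_jW_j,\tag{1}$$
where $W=(W_1;\dots;W_{j_k})$ is standard Gaussian. We measure the steps of iteration $k$ by
$$\tilde\alpha_x=\sum_{x\text{-steps}}\eta_j,\qquad \alpha_x=\Big(T_k\sum_{x\text{-steps}}s_j^2\Big)^{1/2},$$
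and define $\tilde\alpha_y,\alpha_y$ likewise. Set
$$K(\alpha)=\operatorname{diag}(\alpha_xI_n,\alpha_yI_m),\quad K_k=K(\alpha),\quad \tilde K_k=K(\tilde\alpha),\quad q_k=\max\{\alpha_x,\alpha_y\}.$$
The Cauchy–Schwarz inequality and the bound $s_j\le\eta_j$ give
$$\tilde K_k\preceq K_k\preceq q_kI,\qquad K_k\preceq\sqrt{T_k}\,\tilde K_k .\tag{2}$$

### B. Conditioning on an event of positive probability

A *tilt* is a probability measure $\mathbb P'$ with a bounded density $Z$ with respect to $\mathbb P$. Examples are $\mathbb P$ itself and $\mathbb P(\cdot\mid\mathcal E)$ with $\mathbb P(\mathcal E)>0$. We write $\mathbb E'$ for its expectation and $\|X\|_{\mathbb P'}=(\mathbb E'\|X\|^2)^{1/2}$.

**Remark 1.** Let $X_k\ge0$, and suppose that $\limsup_k\mathbb E'X_k\ge c$ for every tilt. Then $\limsup_kX_k\ge c$ a.s. Otherwise some event $\{X_k\le c'\text{ for all }k\ge k_0\}$ with $c'<c$ has positive probability, and conditioning on it gives a contradiction. ∎

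Let $\mathcal F_k$ be generated by the noise of the first $k$ iterations. Put $Z_k=\mathbb E[Z\mid\mathcal F_k]$ and $\kappa_k=\mathbb E'\log(Z_k/Z_{k-1})$. Thus $\kappa_k\ge0$ is the mean relative entropy, with respect to the standard Gaussian law, of the $\mathbb P'$-law of $W$ given $\mathcal F_{k-1}$.

**Lemma 1.** *For every tilt, the following hold.*

*(i) $\sum_k\kappa_k<\infty$.*

*(ii) Let $\xi=\Pi W$, where $\Pi$ is deterministic with orthonormal rows. If $v$ is $\mathcal F_{k-1}$-measurable, then $|\mathbb E'[v^T\xi]|\le\sqrt{2\kappa_k}\,\|v\|_{\mathbb P'}$.*

*(iii) If $X_k$ is $\mathcal F_k$-measurable and $\sup_k\mathbb EX_k^2<\infty$, then $\mathbb E'X_k-\mathbb E'\big[\mathbb E[X_k\mid\mathcal F_{k-1}]\big]\to0$.*

*Proof.* (i) The partial sums equal $\mathbb E'\log Z_k\le\log\|Z\|_\infty$.

(ii) Let $\bar\xi=\mathbb E'[\xi\mid\mathcal F_{k-1}]$. Apply the variational formula for relative entropy to the test function $W\mapsto\bar\xi^T\Pi W$. It bounds the conditional relative entropy below by $\|\bar\xi\|^2/2$. Hence $\mathbb E'\|\bar\xi\|^2\le2\kappa_k$, and the Cauchy–Schwarz inequality applies.

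(iii) The difference equals $\mathbb E[(Z_k-Z_{k-1})X_k]$, and the bounded martingale $Z_k$ converges in $L^2$. ∎

### C. Error bounds for long steps

Two proper subspaces cannot cover $\mathbb R^p$. Hence there is a unit vector $a$ with $\chi:=\min\{\|A^Ta\|,\|B^Ta\|\}>0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $0<q\le\chi/(6L\|M\|)$. If $q_k\ge q$ for infinitely many $k$, then every tilt satisfies*
$$\limsup_kT_k\,\mathbb E'\|\lambda_k\|^2\ge c_1q^2,\qquad c_1:=\tau^2\chi^2/32 .$$

*Proof.* Fix $k$ with $q_k\ge q$. Let $i$ be the largest index for which $\bar s^2:=\sum_{j\ge i}s_j^2\ge q^2/T_k$. By maximality and Cauchy–Schwarz, $\sum_{j>i}\eta_j\le\sqrt2\,q$. Define a unit vector $w$ in the noise space by $w_j=0$ for $j<i$ and
$$w_j=\frac{s_j}{\bar s}\,\frac{E_j^TM^Ta}{\|E_j^TM^Ta\|}\qquad(j\ge i).$$
Run (1) from the same $u_{k-1}$ with noises $W+tw$ and $W$, where $t>0$. Let $\delta^j$ be the difference of the two runs. Then $\delta^j=0$ for $j<i$, while for $j\ge i$,
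$$\Big\|\delta^j+t\sum_{l=i}^js_lE_lw_l\Big\|\le\sqrt2\,qL\max_l\|\delta^l\| .$$
Since $\sum_ls_l\|w_l\|=\bar s$ and $\sqrt2qL\le\frac12$, we get $\max_l\|\delta^l\|\le2t\bar s$. Moreover, $a^TM\sum_ls_lE_lw_l\ge\chi\bar s$. Therefore
$$-a^TM\delta^{j_k}\ge t\bar s\,\big(\chi-2\sqrt2\,qL\|M\|\big)\ge t\bar s\chi/2 .$$
So $a^T\lambda_k$ increases along $w$ with slope at least $\tau\chi\bar s/2$.

Let $r=\tau\chi q/(4\sqrt{T_k})$. Condition on $\mathcal F_{k-1}$ and on the component of $W$ orthogonal to $w$. The event $\|\lambda_k\|\le r$ then confines the standard Gaussian variable $w^TW$ to an interval of length at most one. Its conditional probability is at most $(2\pi)^{-1/2}<\frac12$. By Lemma 1(iii), $\mathbb P'(\|\lambda_k\|>r)\ge\frac12$ for all large such $k$. The claim follows. ∎

### D. A recursive inequality for short steps

With short steps, the residual and the multiplier form a weakly damped oscillator. Shortening the steps weakens the damping as much as it weakens the noise. To handle irregular schedules, we track the differential entropy $h_k$ of $u_k$ under $\mathbb P'$, together with
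$$\Psi(u)=\Phi(z)+\lambda^TMz .$$
This is the augmented Lagrangian with the multiplier reflected about its optimal value. For a constant $C$ depending only on the data,
$$\Psi(u)\ge\tfrac\mu2\|z\|^2-\tfrac1{2\rho}\|\lambda\|^2,\qquad|\Psi(u)|\le C\|u\|^2 .\tag{3}$$
Entropy balances are an established way to prove limits on feedback control [12], [13]. The cross term in $\Psi$ plays the part of the virial in mechanics.

For $\alpha\in\mathbb R_+^2$, let
$$\ell(\alpha)=\alpha_x(nL_f+\rho\|A\|_F^2)+\alpha_y(mL_g+\rho\|B\|_F^2),$$
and define
$$\Theta=\sup_{t>0}\ \min_{\alpha\in\mathbb R^2_+\setminus\{0\}}\ \frac{2\tau\,\big(t\|MK(\alpha)\|_*-\ell(\alpha)\big)}{t^2\,\|MK(\alpha)M^T\|}.\tag{4}$$
The ratio is continuous and invariant under scaling of $\alpha$. Since $\|MK(\alpha)\|_*\ge\max\{\alpha_x\|A\|,\alpha_y\|B\|\}$, taking $t$ large shows that $\Theta>0$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\theta\in(0,\Theta)$. There are $\beta,\delta,C>0$ and $\bar q\in(0,1]$, depending only on $\theta$ and the data, with the following properties for every schedule, budget and tilt.*

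*(i) The entropy $h_k$ is finite for $k\ge2$.*

*(ii) For all sufficiently large $k$ with $q_k\le\bar q$,*
$$\|z_k-z_{k-1}\|_{\mathbb P'}\le Cq_k\big(\|u_{k-1}\|_{\mathbb P'}+T_k^{-1/2}\big).$$

*(iii) Put $\Gamma_k=T_k\mathbb E'\|\nabla\Phi(z_{k-1})\|^2_{\tilde K_k}$. For all sufficiently large $k$ with $q_k\le\bar q$ and $T_k\mathbb E'\|\lambda_{k-1}\|^2\le\theta$,*
$$\begin{aligned}&h_k-h_{k-1}-\beta T_k\,\mathbb E'[\Psi(u_k)-\Psi(u_{k-1})]\\&\qquad\ge2\delta q_k-C\kappa_k+\tfrac\beta2\Gamma_k-\beta\sqrt{2\kappa_kT_k}\,\|K_k\nabla\Phi(z_{k-1})\|_{\mathbb P'} .\end{aligned}\tag{5}$$

*Proof.* See the Appendix. ∎

## III. Lower Bounds and Limit Analysis

We first consider bounded budgets, then growing ones, and finally compute the limit law for a standard schedule. Below, $c_0>0$ depends only on the data. In particular, it is independent of $\sigma$, $u_0$, the schedule and the budget.

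**Theorem 1 (Noise floor for the multiplier).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with a constant budget $T$.*

*(i) We have $\mathbb P(\lambda_k\to\lambda^*)=0$, and $\mathbb E\|\lambda_k-\lambda^*\|^2$ does not tend to zero.*

*(ii) If the steplengths are non-summable, then*
$$\limsup_k\|\lambda_k-\lambda^*\|^2\ge\frac{c_0\sigma^2}T\ \text{ a.s.},\qquad\limsup_k\mathbb E\|\lambda_k-\lambda^*\|^2\ge\frac{c_0\sigma^2}T .$$

*(iii) If they are non-summable and vanishing, then (ii) holds with $\Theta$ in place of $c_0$.*

*Proof.* Fix a tilt and $\theta\in(0,\Theta)$. Suppose that
$$q_k\le\bar q\quad\text{and}\quad T\,\mathbb E'\|\lambda_k\|^2\le\theta\qquad\text{for all large }k.\tag{6}$$
By (2), $\|K_k\nabla\Phi(z_{k-1})\|_{\mathbb P'}^2\le q_k\Gamma_k\le\Gamma_k$. The last term of (5) is therefore at least $-\beta\Gamma_k/2-\beta T\kappa_k$. Let $F_k=h_k-\beta T\,\mathbb E'\Psi(u_k)$. Summing (5) and using Lemma 1(i) gives
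$$F_k\ge2\delta\sum_{i\le k}q_i-\mathcal O(1).$$
On the other hand, entropy is subadditive, and a Gaussian maximizes it at a given second moment. Together with (3), this yields
$$F_k\le\tfrac p2\log\mathbb E'\|\lambda_k\|^2+\Big[\tfrac d2\log\mathbb E'\|z_k\|^2-\tfrac{\beta T\mu}2\,\mathbb E'\|z_k\|^2\Big]+\mathcal O(1).$$
The bracket is bounded above. Hence (6) implies
$$\tfrac p2\log\mathbb E'\|\lambda_k\|^2\ge2\delta\sum_{i\le k}q_i-\mathcal O(1).\tag{7}$$
Since $2q_k\ge\sum_j\eta_{k,j}$, condition (6) is impossible for non-summable steplengths.

For (iii), note that $q_k\le T\max_j\eta_{k,j}\to0$. If some tilt had $\limsup_kT\,\mathbb E'\|\lambda_k\|^2<\Theta$, then (6) would hold for some $\theta<\Theta$. Remark 1 now gives the claim.

For (ii), take $\theta=\Theta/2$, $q=\min\{\bar q,\chi/(6L\|M\|)\}$ and $c_0\le\min\{\theta,c_1q^2\}$. If some tilt had $\limsup_kT\,\mathbb E'\|\lambda_k\|^2<c_0$, then Lemma 2 would give $q_k<q$ eventually. Thus (6) would hold. Again Remark 1 applies.

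For (i), suppose that either assertion fails. Then $\mathbb E'\|\lambda_k\|^2\to0$ for some tilt. For the first assertion, this follows by conditioning on an event of uniform convergence, which Egorov's theorem supplies. As in (ii), condition (6) holds. This contradicts (7), whose right side is bounded below. ∎

**Theorem 2 (Arbitrary budgets).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with budget $T_k$. Suppose that $T_k\to\infty$ or that the steplengths are non-summable. Then*
$$\limsup_kT_k\|u_k-u^*\|^2\ge c_0\sigma^2\ \text{ a.s.},\qquad\limsup_kT_k\,\mathbb E\|u_k-u^*\|^2\ge c_0\sigma^2 .$$

*Proof.* Apply Lemma 3 with $\theta=\Theta/2$. In this proof, $C$ denotes constants depending only on the data. Let $q\le\min\{\bar q,\chi/(6L\|M\|)\}$ be small in terms of these constants, and let $c_0\le\min\{1,c_1\}q^2$. Suppose that some tilt has $\limsup_kT_k\mathbb E'\|u_k\|^2<c_0$. By Lemma 2, $q_k<q$ for large $k$.

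We first bound the previous iterate on the scale of the current budget. The identity $\lambda_{k-1}=\lambda_k+\tau Mz_k$ and Lemma 3(ii) give
$$\|u_{k-1}\|_{\mathbb P'}\le C\|u_k\|_{\mathbb P'}+Cq\big(\|u_{k-1}\|_{\mathbb P'}+T_k^{-1/2}\big).$$
For small $q$ and large $k$, it follows that
$$T_k\,\mathbb E'\|u_{k-1}\|^2\le Cq^2\le\theta.\tag{8}$$
Thus (5) applies, and its last term is at least $-Cq_k\sqrt{\kappa_k}\ge-\delta q_k-C\kappa_k$. By (3) and (8), for small $q$ we also have
$$\beta(T_k-T_{k-1})\,|\mathbb E'\Psi(u_{k-1})|\le Cq^2\Big(1-\frac{T_{k-1}}{T_k}\Big)\le\frac14\log\frac{T_k}{T_{k-1}} .$$
Consequently $F_k=h_k-\beta T_k\mathbb E'\Psi(u_k)+\frac12\log T_k$ satisfies
$$F_k-F_{k-1}\ge\delta q_k+\frac14\log\frac{T_k}{T_{k-1}}-C\kappa_k$$
for large $k$. Either hypothesis of the theorem forces $F_k\to\infty$.

However, $T_k\mathbb E'\|u_k\|^2$ is bounded. Hence $T_k\mathbb E'\Psi(u_k)$ is bounded and $h_k\le\mathcal O(1)-\frac{d+p}2\log T_k$. So $F_k$ is bounded above, a contradiction. Remark 1 completes the proof. ∎

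**Corollary 1 (Growth needed for the canonical complexity).** *Let Assumptions 1 and 2 hold. Let $n_k$ be the number of samples drawn in iteration $k$ of Algorithm 1, and let $N_k=n_1+\dots+n_k$. If $\mathbb E\|u_k-u^*\|^2\le\bar C/N_k$ for all large $k$, then*
$$\limsup_k\frac{n_k}{N_k}\ge\frac{c_0\sigma^2}{\bar C}.$$

*Proof.* Apply Theorem 2 with the budget $T_k=\max\{n_1,\dots,n_k,\sqrt{N_k}\}$. This gives $\limsup_kT_k/N_k\ge c_0\sigma^2/\bar C$. Since $N_k$ increases to infinity, $\limsup_kT_k/N_k\le\limsup_kn_k/N_k$. ∎

**Remark 2.** Every schedule with $n_{k+1}/n_k\to1$ has $n_k/N_k\to0$ and is excluded, whatever its steplengths. In the other direction, the proof of [1, Thm. 5(ii)] gives $\mathbb E\|u_k-u^*\|^2=\mathcal O(1/T_k)$ for the geometric schedules and parameters treated there. The mean-square order in Theorem 2 is therefore attained. ∎

We next compute the floor for a standard schedule. Let $\omega_1,\dots,\omega_r>0$ be the distinct singular values of $M$, and write its singular value decomposition as $M=\sum_{i=1}^r\omega_iU_iV_i^T$. Let the columns of $V_0$ be an orthonormal basis of $\ker M$; terms involving $V_0$ are omitted if this kernel is trivial. Put
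$$H=\operatorname{diag}\big(\nabla^2f(x^*),\nabla^2g(y^*)\big)+\rho M^TM,\qquad H_i=V_i^THV_i .$$

**Theorem 3 (Limit law).** *Let Assumptions 1 and 2 hold, and let $\nabla f$ and $\nabla g$ be differentiable at $x^*$ and $y^*$. Suppose that iteration $k$ takes one $y$-step and then one $x$-step, both with batch size $T$ and steplength $\eta_k$. Assume that $\eta_k\to0$ and $\eta_k^{-1}-\eta_{k-1}^{-1}\to0$. Then*
$$\big(\sqrt{\tau/\eta_k}\,(z_k-z^*);\ \lambda_k-\lambda^*\big)\ \longrightarrow\ N(0,S)$$
*in the quadratic Wasserstein distance, where*
$$S=\frac{\gamma\rho\,\sigma^2}{2T}\operatorname{diag}\Big(\sum_{i=0}^rV_iH_i^{-1}V_i^T,\ \sum_{i=1}^rU_iH_i^{-1}U_i^T\Big).$$
*In particular,*
$$\mathbb E\|z_k-z^*\|^2=\mathcal O(\eta_k),\qquad \mathbb E\|\lambda_k-\lambda^*\|^2\to\frac{\gamma\rho\,\sigma^2}{2T}\sum_{i=1}^r\operatorname{tr}H_i^{-1}.$$

The hypotheses hold for $\eta_k=\eta_1k^{-s}$ with any $\eta_1>0$ and $s\in(0,1)$. The proof combines a twisted norm, as in the theory of hypocoercivity [14], with the classical method of averaging.

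*Proof.* Put $\varepsilon=\varepsilon_k=\sqrt{\tau\eta_k}$ and $v_k=(\tau z_k/\varepsilon_k;\lambda_k)$. The hypotheses give $\sum_k\varepsilon_k^2=\infty$ and $\varepsilon_{k-1}/\varepsilon_k=1+o(\varepsilon^2)$. To obtain $v_k$ from $v_{k-1}$, multiply the first component by $\varepsilon_{k-1}/\varepsilon_k$, call the result $(\bar z;\lambda)$, and apply
$$\bar z^+=\bar z-\varepsilon(I-\eta_kG)\big(\nabla\Phi(\varepsilon\bar z/\tau)-M^T\lambda+w\big),\qquad\lambda^+=\lambda-\varepsilon M\bar z^+.\tag{9}$$
Here $w\sim N(0,I/T)$, and $G=\begin{pmatrix}0&\rho A^TB\\0&0\end{pmatrix}$ accounts for the order of the blocks. Define
$$J=\begin{pmatrix}0&M^T\\-M&0\end{pmatrix},\qquad D(X)=\begin{pmatrix}X/\tau&0\\0&MM^T\end{pmatrix},\qquad N=\frac1T\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

*Step 1: contraction.* Take two inputs with difference $e=(e_1;e_2)$, driven by the same $w$. Their outputs differ by
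$$e^+=\big(I+\varepsilon J-\varepsilon^2D(X)\big)e+o(\varepsilon^2)\|e\|,$$
uniformly in the inputs. Here $X$ is a secant matrix of $\nabla\Phi$, with $\|X\|\le L$ and $e_1^TXe_1\ge\mu\|e_1\|^2+\rho\|Me_1\|^2$.

For small $\varepsilon$, the formula $|e|_\varepsilon^2=\|e\|^2+\varepsilon(1-2/\gamma)\,e_2^TMe_1$ defines a norm. Expanding it gives
$$\begin{aligned}|e^+|^2_\varepsilon-|e|_\varepsilon^2&=\varepsilon^2\Big[\tfrac2\gamma\|Me_1\|^2-\tfrac2\tau e_1^TXe_1-\tfrac2\gamma\|M^Te_2\|^2\Big]+o(\varepsilon^2)\|e\|^2\\&\le-\varepsilon^2\Big[\tfrac{2\mu}\tau\|e_1\|^2+\tfrac2\gamma\|M^Te_2\|^2\Big]+o(\varepsilon^2)\|e\|^2 .\end{aligned}$$
The matrix $M$ has full row rank, and $\varepsilon_k-\varepsilon_{k-1}=o(\varepsilon^3)$. Hence there is $c>0$ such that, for large $k$, iteration $k$ is $(1-c\varepsilon_k^2)$-Lipschitz from $|\cdot|_{\varepsilon_{k-1}}$ to $|\cdot|_{\varepsilon_k}$.

*Step 2: a corrected covariance.* Write $D=D(H)$ and $\mathcal R=JSJ^T-DS-SD+N$. We claim that $JS=SJ$ and that $JY-YJ=-\mathcal R$ for some symmetric $Y$.

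The eigenspaces of $J^2$ are $\ker M\times\{0\}$ and the spaces $\operatorname{range}V_i\times\operatorname{range}U_i$, $i\ge1$. Both $J$ and $S$ are block diagonal in this decomposition. On the first space, $J=0$ and the diagonal block of $\mathcal R$ vanishes. On the others, with $S_i=\frac\tau{2T}H_i^{-1}$, the diagonal blocks of $J$, $S$ and $\mathcal R$ are
$$\omega_i\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad\begin{pmatrix}S_i&0\\0&S_i\end{pmatrix},\qquad\omega_i^2\begin{pmatrix}S_i&0\\0&-S_i\end{pmatrix}.$$
This shows that $JS=SJ$.

A symmetric matrix commuting with $J$ is block diagonal in the same decomposition, and for $i\ge1$ its two diagonal sub-blocks are equal. It is therefore orthogonal to $\mathcal R$ in the trace inner product. The map $Y\mapsto JY-YJ$ is skew-adjoint on symmetric matrices, so its range is the orthogonal complement of its kernel. The claim follows.

*Step 3: comparison.* Let $\pi_k=N(0,S+\varepsilon_kY)$, which is well defined for large $k$ because $S\succ0$. Apply iteration $k$ to $v\sim\pi_{k-1}$. By differentiability of $\nabla\Phi$ at $0$ and dominated convergence, the output is within $o(\varepsilon^2)$ in $L^2$ of
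$$(I+\varepsilon J-\varepsilon^2D)v+(-\varepsilon w;\ \varepsilon^2Mw).$$
This vector is centered Gaussian with covariance
$$S+\varepsilon Y+\varepsilon(JS-SJ)+\varepsilon^2(JY-YJ+\mathcal R)+o(\varepsilon^2)=S+\varepsilon Y+o(\varepsilon^2).$$
The matrix square root is Lipschitz near $S$. Thus the law of the output is within Wasserstein distance $o(\varepsilon^2)$ of $\pi_k$.

Let $\Delta_k$ be the quadratic Wasserstein distance, in the norm $|\cdot|_{\varepsilon_k}$, between the law of $v_k$ and $\pi_k$. Step 1 gives $\Delta_k\le(1-c\varepsilon_k^2)\Delta_{k-1}+o(\varepsilon_k^2)$. Since $\sum_k\varepsilon_k^2=\infty$, we conclude that $\Delta_k\to0$. Finally, $\pi_k\to N(0,S)$. ∎

## IV. Two Test Problems

We evaluate the bounds analytically on a consensus problem and on the regression problem of [1].

**A. Consensus.** Let $A=I_n$, $B=-I_n$ and $\bar L=\max\{L_f,L_g\}$. Then
$$\|MK(\alpha)\|_*=n\sqrt{\alpha_x^2+\alpha_y^2}\ge\frac{n(\alpha_x+\alpha_y)}{\sqrt2},\qquad\|MK(\alpha)M^T\|=\alpha_x+\alpha_y,$$
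and $\ell(\alpha)\le n(\bar L+\rho)(\alpha_x+\alpha_y)$. Choosing $t=2\sqrt2(\bar L+\rho)$ in (4) gives
$$\Theta\ge\frac{\gamma\rho\,n}{4(\bar L+\rho)} .$$
Now suppose that $\nabla^2f=\nabla^2g=\mu I$. In Theorem 3 we then have $r=1$ and $H_1=(\mu+2\rho)I$. Taking the infimum over all vanishing, non-summable schedules with budget $T$, we obtain
$$\frac{\gamma\rho\,n}{4\mu+4\rho}\cdot\frac{\sigma^2}T\ \le\ \inf\ \limsup_k\mathbb E\|\lambda_k-\lambda^*\|^2\ \le\ \frac{\gamma\rho\,n}{2\mu+4\rho}\cdot\frac{\sigma^2}T .$$
The ratio of the two bounds is $1+\mu/(\mu+2\rho)<2$, and both tend to $\gamma n\sigma^2/(4T)$ as $\rho/\mu\to\infty$. Hence Theorem 1(iii) becomes false if $\Theta$ is multiplied by any absolute constant larger than one.

**B. Distributed regression.** For quadratic objectives, the mean-square bounds do not need Gaussian noise.

**Corollary 2.** *Let Assumption 1 hold with $f$ and $g$ quadratic. Suppose that the errors of the individual sampled gradients form a square-integrable martingale difference sequence with conditional covariances at least $\sigma^2I$. Then the mean-square assertions of Theorems 1 and 2, and Corollary 1, remain valid.*

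*Proof.* Each iterate has the form $u_k-u^*=\bar u_k+\sum_iG_{k,i}w_i$. Here the $w_i$ are the sampling errors, while $\bar u_k$ and $G_{k,i}$ are deterministic and do not depend on the noise law. Orthogonality gives
$$\mathbb E[(u_k-u^*)(u_k-u^*)^T]\succeq\bar u_k\bar u_k^T+\sigma^2\sum_iG_{k,i}G_{k,i}^T .$$
The right side is the second-moment matrix under Assumption 2. ∎

In the distributed regression problem of [1], each agent minimizes $\mathbb E(l^Tx-s)^2$. Here $l\sim N(0,\Sigma)$ and $s=l^T\bar x+\epsilon_s$, with $\epsilon_s\sim N(0,\sigma_s^2)$ independent of $l$. The gradient error is
$$2(ll^T-\Sigma)(x-\bar x)-2\epsilon_sl,$$
and its covariance is at least $4\sigma_s^2\Sigma$ at every $x$. Corollary 2 applies with $\sigma^2=4\sigma_s^2\lambda_{\min}(\Sigma)$. On this problem, no prescribed steplengths make the multipliers converge to $\lambda^*$ in mean square with bounded sample sizes.

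## V. Concluding Remarks

Under Assumptions 1 and 2, the growing sample sizes of SI-ADMM cannot be traded for prescribed primal steplengths. Convergence of the multiplier requires unbounded sample sizes. The canonical rate at every iteration requires infinitely many iterations that draw a fixed fraction of all samples used so far.

The results have three limits of scope. First, they concern the limit superior of the unaveraged iterates, so they do not exclude accuracy at one prescribed horizon or after averaging. Second, they do not cover steplengths chosen from the observed samples, projections, or varying dual steps. Third, both blocks must be sampled. If $y$ is updated last and exactly, with $\gamma=1$ and $Q=0$, then $B^T\lambda_k=\nabla g(y_k)$. When $B$ has full row rank, $\lambda_k$ then converges whenever $y_k$ does.

## Appendix

**Proof of Lemma 3.** All entropies $h(\cdot)$ are taken under $\mathbb P'$. We use the following standard facts [15]:

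- the chain rule and subadditivity;
- conditioning reduces entropy;
- $h(X)\le-\mathbb E'\log\varphi(X)$, where $\varphi$ is the standard Gaussian density.

By the change-of-variables formula, a bi-Lipschitz bijection changes entropy by the mean logarithm of its absolute Jacobian determinant. Every iterate is a Lipschitz function of finitely many Gaussian variables. Hence it has finite second moments under $\mathbb P'$, and its entropy is less than $+\infty$.

**Finiteness of $h_k$.** Consider the last step of each block in iteration $k$. Each of these two steps adds an independent nondegenerate Gaussian vector to its block. Under $\mathbb P$, the density of $z_k$ given $\mathcal F_{k-1}$ is therefore bounded by a deterministic constant $b_k$. Relative entropy does not increase under the map $W\mapsto z_k$, so
$$h(z_k\mid\mathcal F_{k-1})\ge-\log b_k-\kappa_k>-\infty .$$
The vector $z_k$ is an invertible linear function of $Mz_k$ and of its component in $\ker M$. Subadditivity then gives $h(Mz_k\mid\mathcal F_{k-1})>-\infty$. Hence $h(\lambda_k)\ge h(\lambda_k\mid\mathcal F_{k-1})>-\infty$ for $k\ge1$. The multiplier update preserves volume, so for $k\ge2$,
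$$h_k=h(z_k,\lambda_{k-1})\ge h(\lambda_{k-1})+h(z_k\mid\mathcal F_{k-1})>-\infty .$$
This proves (i).

**Choice of constants.** Since $\theta<\Theta$, compactness and homogeneity in (4) provide $t>0$, $\beta>t^2/(2\tau)$ and $\delta>0$ such that
$$t\|MK(\alpha)\|_*-\ell(\alpha)-\beta\theta\|MK(\alpha)M^T\|\ge3\delta\max\{\alpha_x,\alpha_y\}\quad\text{for all }\alpha\in\mathbb R^2_+.\tag{10}$$
From now on, $C$ denotes constants depending only on $\theta$ and the data.

Fix $k$ with $q_k\le\min\{1,1/(8L)\}$, and drop the index from $q,T,K,\tilde K,\kappa,\Gamma$. Write $u=(z;\lambda)=u_{k-1}$ and $u^+=(z^+;\lambda^+)=u_k$. Put
$$\Lambda=T\,\mathbb E'\|\lambda\|^2,\qquad X=T\,\mathbb E'\|Mz^+\|^2,\qquad v^\pm=M^T\lambda\pm\nabla\Phi(z).$$

**Expansion of $z^+-z$.** Define $\xi$ and $\zeta$ by
$$\sum_js_jE_jW_j=T^{-1/2}K\xi,\qquad\zeta=\frac{\sqrt T}q\max_j\Big\|\sum_{l\le j}s_lE_lW_l\Big\| .$$
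Then $\xi=\Pi W$, where $\Pi$ has orthonormal rows. Doob's inequality gives $\mathbb E\zeta^2\le4d$ and $\mathbb E\zeta^4\le C$. Under $\mathbb P$, both variables are independent of $\mathcal F_{k-1}$. Lemma 1(iii) therefore gives
$$\mathbb E'\zeta^2\le5d\ \text{ for large }k,\qquad\iota_k:=\|\mathbb E'[\xi\xi^T]-I\|\to0 .$$

Let
$$\Delta=\|\tilde K\nabla\Phi(z)\|+q\|\lambda\|+qT^{-1/2}\zeta,$$
so that $\|\tilde Kv^\pm\|\le C\Delta$. Summing (1) and using $\sum_j\eta_j\le2q$, we find
$$\|z^j-z\|\le\|\tilde Kv^-\|+qT^{-1/2}\zeta+2qL\max_l\|z^l-z\| .$$
Hence $\max_j\|z^j-z\|\le C\Delta$. Since $\Delta\le Cq(\|u\|+T^{-1/2}\zeta)$, this proves (ii).

The same summation gives
$$z^+-z=\tilde Kv^--T^{-1/2}K\xi+\tilde Ke,\qquad\|e\|\le C\Delta .\tag{11}$$
Indeed, each block of $-e$ is a weighted average of the corresponding blocks of $\nabla\Phi(z^{j-1})-\nabla\Phi(z)+R(z^{j-1}-z)$. By (2), for large $k$ we also have
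$$T\,\mathbb E'\Delta^2\le C\big(q\Gamma+q^2(1+\Lambda)\big).\tag{12}$$
We collect the error terms in $\mathcal D=q\Gamma+q^2(1+\Lambda)+\kappa$.

**Bound on $\mathbb E'[\Psi(u^+)-\Psi(u)]$.** Since $\lambda^+=\lambda-\tau Mz^+$, smoothness of $\Phi$ gives
$$\Psi(u^+)-\Psi(u)\le(v^+)^T(z^+-z)+\tfrac L2\|z^+-z\|^2-\tau\|Mz^+\|^2 .$$
Insert (11). The drift contributes
$$(v^+)^T\tilde Kv^-=\|M^T\lambda\|^2_{\tilde K}-\|\nabla\Phi(z)\|_{\tilde K}^2\le\|MKM^T\|\,\|\lambda\|^2-\|\nabla\Phi(z)\|^2_{\tilde K}.$$
The terms $(v^+)^T\tilde Ke$ and $\|z^+-z\|^2$ are at most $C\Delta^2$. By Lemma 1(ii), the noise term satisfies
$$\sqrt T\,\big|\mathbb E'[(Kv^+)^T\xi]\big|\le\sqrt{2\kappa T}\,\|K\nabla\Phi(z)\|_{\mathbb P'}+C(\kappa+q^2\Lambda).$$
Together with (12), these estimates yield
$$T\,\mathbb E'[\Psi(u^+)-\Psi(u)]\le\|MKM^T\|\Lambda-\Gamma-\tau X+\sqrt{2\kappa T}\,\|K\nabla\Phi(z)\|_{\mathbb P'}+C\mathcal D.\tag{13}$$

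**Bound on $h_k-h_{k-1}$.** Fix $\lambda$ and $W$. By (1), the largest Lipschitz constant $L'$ of the maps $z\mapsto z^j-z$ satisfies $L'\le2qL(1+L')$. Thus $L'\le\frac83qL\le\frac13$, and every map $z\mapsto z^j$ is a bi-Lipschitz bijection. These maps and their inverses preserve null sets. By Rademacher's theorem, the chain rule therefore applies almost everywhere and gives
$$\Big\|\frac{\partial z^+}{\partial z}-I+\sum_j\eta_jE_jE_j^T\nabla^2\Phi(z^{j-1})\Big\|\le Cq^2 .$$
The traces of the two diagonal blocks of $\nabla^2\Phi$ are at most $nL_f+\rho\|A\|_F^2$ and $mL_g+\rho\|B\|_F^2$. Also, $\log\det(I+Y)\ge\operatorname{tr}Y-C\|Y\|^2$ when $\|Y\|\le\frac13$. Hence
$$\log\det\frac{\partial z^+}{\partial z}\ge-\ell(\tilde\alpha)-Cq^2\ge-\ell(\alpha)-Cq^2 .$$

Choose a deterministic $U\in\mathbb R^{d\times p}$ with $\|U\|\le1$ and $\operatorname{tr}(UMK)=\|MK\|_*$. Put
$$\hat\xi=-t\sqrt T\,UMz^+,\qquad W'=W-\Pi^T\hat\xi .$$
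The map $(u,W)\mapsto(u^+,W')$ is the bi-Lipschitz map $(z,\lambda,W)\mapsto(z^+,\lambda,W)$ followed by two shears of determinant one. Therefore
$$h(u^+,W')\ge h(u,W)-\ell(\alpha)-Cq^2 .$$
The two joint entropies satisfy
$$h(u,W)\ge h_{k-1}+h(W\mid\mathcal F_{k-1})=h_{k-1}-\mathbb E'\log\varphi(W)-\kappa,$$
$$h(u^+,W')\le h_k-\mathbb E'\log\varphi(W').$$
We have $\|W\|^2-\|W'\|^2=2\xi^T\hat\xi-\|\hat\xi\|^2$ and $\mathbb E'\|\hat\xi\|^2\le t^2X$. It follows that
$$h_k-h_{k-1}\ge\mathbb E'[\xi^T\hat\xi]-\tfrac{t^2}2X-\ell(\alpha)-Cq^2-\kappa .\tag{14}$$

By (11),
$$\mathbb E'[\xi^T\hat\xi]=t\,\mathbb E'[\xi^TUMK\xi]-t\sqrt T\,\mathbb E'[\xi^TUM(z+\tilde Kv^-)]-t\sqrt T\,\mathbb E'[\xi^TUM\tilde Ke].$$
The first term is at least $t\|MK\|_*-C\iota_kq$. For large $k$, the absolute value of the third is at most $Cq\sqrt T\|\Delta\|_{\mathbb P'}\le C\mathcal D$.

For the second term, $z+\tilde Kv^-$ is $\mathcal F_{k-1}$-measurable and lies within $C\Delta$ of $z^+$. By Lemma 1(ii) and Young's inequality, its absolute value is at most
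$$t\sqrt{2\kappa}\,\big(\sqrt X+C\sqrt T\|\Delta\|_{\mathbb P'}\big)\le\big(\beta\tau-\tfrac{t^2}2\big)X+C\mathcal D,$$
where we used $\beta\tau>t^2/2$. Substituting into (14) gives
$$h_k-h_{k-1}\ge t\|MK\|_*-\ell(\alpha)-\beta\tau X-C\iota_kq-C\mathcal D.\tag{15}$$

**Conclusion.** Subtract $\beta$ times (13) from (15). The terms in $X$ cancel. If $\Lambda\le\theta$, then (10) shows that the left side of (5) is at least
$$(3\delta-Cq-C\iota_k)\,q+(\beta-Cq)\,\Gamma-C\kappa-\beta\sqrt{2\kappa T}\,\|K\nabla\Phi(z)\|_{\mathbb P'} .$$
Choose $\bar q\le\min\{1,1/(8L)\}$ with $C\bar q\le\frac12\min\{\delta,\beta\}$. For $q\le\bar q$, and for $k$ so large that $C\iota_k\le\delta/2$, this gives (5) and proves (iii). ∎
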